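# The Price of Functoriality in Flattening Multiparameter Hierarchical Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a functor into partitions can solve Shiebler's flattening program. We begin with a fixed point algorithm that flattens functorially. We then use Brouwer's theorem to extract a chain of hyperparameters from any flattening functor with finite approximation ratio. For $n$ points, $d$ hyperparameters and the uniform prior, these constructions show that the best ratio is $\Theta(n^{d/(d+1)})$. For a bivariate Gaussian prior with correlation $r$ it is $\Theta(n^{2/(3+r)}(\log n)^{r/(3+r)})$. Finally, we characterize the priors for which the best ratio is finite and those for which it is bounded.

## 1 Introduction

A hierarchical clustering algorithm with $d$ hyperparameters returns one partition of a dataset for each hyperparameter vector, and a **flattening** procedure reduces this family to one partition. Shiebler [12] weights each cluster by the probability that it appears at a random hyperparameter and selects disjoint clusters of maximum total weight. He presents this construction as a functor into a category of binary integer programs.

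A user needs a partition, however, and solving the program is not functorial: moving data points closer together can break the selected clusters apart. We therefore ask how much of the objective must be given up if the entire procedure is to be a functor. We call the loss the **price of functoriality**, by analogy with the price of hierarchy [2].

Earlier work treats optimization and functoriality separately. For $d=1$, dynamic programming optimizes such objectives exactly [4, 9, 13]. For larger $d$, Rolle and Scoccola [11] and Andrianirina and Carrière [1] obtain stability or robustness guarantees by working along curves or lines. Carlsson and Mémoli [5] classify clustering functors without reference to an objective. Mirkin [10] and Fishburn and Rubinstein [6] characterize rules for aggregating partitions under a pairwise independence axiom, which our functors need not satisfy. We know of no earlier bound on the price, even for $d=1$. We prove the following:

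- For the uniform prior the price is $\Theta(n^{d/(d+1)})$. A functor that selects a single data-dependent hyperparameter attains this order. The order is unchanged if clusters are also weighted by size.
- For priors satisfying a regularity condition, the joint lower tail determines the price up to a constant factor.
- For every prior, any flattening functor can be replaced by one that only inspects a fixed chain of hyperparameters, at the cost of a constant factor and a polynomial change in $n$.
- The price is finite for all $n$ exactly when any number of independent samples from the prior form a chain with positive probability.

## 2 Flattening Functors

Give $O=[0,1]^d$ the product order, and let the **prior** $\mu$ be a Borel probability measure on $O$. A scalar used as a vector stands for the vector with all coordinates equal to it. We write $[m]=\{1,\dots,m\}$, and for $p,q\in\mathbb R^d$ we write
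$$[p,q]=\{a\in O\mid p\le a\le q\},\qquad \lambda(p)=\mu\{a\in O\mid a\not\ge p\}.$$
By Fatou's lemma, $\mu[p,q]$ is upper semicontinuous in $(p,q)$ and $\lambda$ is lower semicontinuous. Constants in asymptotic notation may depend on $d$ and $\mu$.

**Definition 1.** A **hierarchy** on a nonempty finite set $X$ assigns a partition $F(a)$ of $X$ to each $a\in O$, such that $F(a)$ refines $F(b)$ whenever $a\le b$. The **lifespan** of $S\subseteq X$ is $\mathrm{life}_F(S)=\{a\mid S\in F(a)\}$, which we require to be $\mu$-measurable. A morphism $F\to G$ is a function between the underlying sets that maps each block of $F(a)$ into a block of $G(a)$, for every $a$.

Following [12], we call this category $\mathbf{Part}^{\overline O}$, and we write $\mathbf{Part}$ for the analogous category of single partitions. The subscript $bij$ restricts the morphisms to bijections. We write $F\le G$ when the identity function is a morphism $F\to G$.

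**Definition 2.** The **value** of a partition $P$ of $X$ and the **optimum** of $F$ are
$$\mathrm{val}_F(P)=\sum_{S\in P}\mu(\mathrm{life}_F(S)),\qquad \mathrm{opt}(F)=\max_P\ \mathrm{val}_F(P).$$

Any family of disjoint clusters can be completed with singletons, so $\mathrm{opt}(F)$ is the optimum of the program $Flatten_\mu F$ of [12]. We have $0<\mathrm{opt}(F)\le\int|F(a)|\,d\mu\le|X|$.

**Definition 3.** A **flattening functor** is a functor $\Phi:\mathbf{Part}^{\overline O}_{bij}\to\mathbf{Part}_{bij}$ that is the identity on underlying sets and functions. Its **ratio at $n$** is the supremum of $\mathrm{opt}(F)/\mathrm{val}_F(\Phi F)$ over hierarchies on at most $n$ points. The **price of functoriality** $\rho_\mu(n)\in[1,\infty]$ is the infimum of this ratio over all flattening functors.

We place no computational restriction on $\Phi$, and we do not require its blocks to be clusters of $F$.

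The choice of a closed cube is only a convenience. If $O'\subseteq O$ has full measure, then restriction to $O'$ and the extension $\bar F(a)=\bigvee_{b\in O',\,b\le a}F(b)$ are functors that preserve all values. Our results therefore also apply to the hyperparameter spaces $((0,1]^{op})^d\cong[0,1)^d$ and $\mathbb R^d\cong(0,1)^d$.

For example, consider single linkage with the uniform prior, where $a\in[0,1)$ corresponds to the distance $D(a)=-\log(1-a)$. Let $n\ge4$ be even and put $s=(8n)^{-1/2}$. Let $X$ consist of $n/2$ pairs at distance $D(s)$, with all other distances $D(1/2)$. Let $Y$ be the same set with all distances $D(s)$, so that the identity $X\to Y$ is non-expansive.

By symmetry, a clustering functor on bijective non-expansive maps sends $Y$ either to one block or to singletons. In the first case it obtains value at most $1$ on $Y$, where singletons obtain $ns$. In the second case it must also send $X$ to singletons and obtain $ns$, where the pairs obtain at least $n/8$. Either way it loses a factor of at least $\sqrt{n/8}$.

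### 2.1 The Fixed Point Flattening Algorithm

A **schedule** is a sequence $\gamma_1\ge\gamma_2\ge\cdots$ in $O$. Intuitively, $\gamma_k$ is the hyperparameter at which we are willing to report $k$ clusters.

> **procedure** FixedPointFlattening$(F,\gamma)$
> 1. Set $k=|X|$.
> 2. While $|F(\gamma_k)|<k$, replace $k$ with $|F(\gamma_k)|$.
> 3. Return $Fix_\gamma F=F(\gamma_k)$.

The map $k\mapsto|F(\gamma_k)|$ is nondecreasing, so this is the usual iteration to its greatest fixed point [14]. It stops at
$$k(F)=\max\{k: |F(\gamma_k)|\ge k\}.$$
Carlsson and Mémoli [5] already use monotone invariants of the data to build clustering functors. The advantage of this particular invariant is that it forces the selected clusters to persist.

**Proposition 1.** *$Fix_\gamma$ is a flattening functor. If $k=k(F)$ and $k^+=\lfloor3k/2\rfloor+1$, then $F$ is constant on $[\gamma_{k+1},\gamma_k]$, and*
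$$\mathrm{val}_F(Fix_\gamma F)\ge\frac k2\,\mu[\gamma_{k^+},\gamma_k],\qquad \mathrm{opt}(F)\le k+\sum_{l=k+1}^{|X|}\lambda(\gamma_l).\tag{1}$$

*Proof.* A bijective morphism $f:F\to G$ gives $|G(a)|\le|F(a)|$ for all $a$. Hence $k(G)\le k(F)$ and $\gamma_{k(F)}\le\gamma_{k(G)}$. So $f$ maps blocks of $Fix_\gamma F$ into blocks of $Fix_\gamma G$.

By maximality of $k$, we have $|F(\gamma_l)|\le l-1$ for all $l>k$. In particular
$$k\le|F(\gamma_k)|\le|F(\gamma_{k+1})|\le k,$$
so these two partitions are equal and have $k$ blocks. Also $F(\gamma_{k^+})$ has at most $3k/2$ blocks, so it splits at most $k/2$ blocks of $F(\gamma_k)$. The lifespan of each remaining block contains $[\gamma_{k^+},\gamma_k]$. This proves the first inequality.

If $l>k$ and $a\ge\gamma_l$, then $|F(a)|<l$. The second inequality now follows from $\mathrm{opt}(F)\le\sum_{l=1}^{|X|}\mu\{a: |F(a)|\ge l\}$. ∎

### 2.2 Extracting a Chain from a Functor

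An arbitrary flattening functor need not come with a schedule. We now show that a finite ratio forces a chain of hyperparameters to exist. The argument is topological, in the spirit of topological proofs of Arrow's theorem [3].

For $p\in\mathbb R^d$ and $a\in O$, define $I_p(a)=\{i\in[d]\mid a_i\ge p_i\}$.

**Lemma 1.** *Suppose that $\ell:\mathbb R^d\to2^{[d]}$ reverses order, and that for each $p$ there is some $a\in O$ with $\ell(p)=I_p(a)$. Then there is a point $\tau\in O$, called a **pivot**, such that $\ell(\tau-\epsilon)=[d]$ and $\ell(\tau+\epsilon)=\varnothing$ for all $\epsilon>0$.*

*Proof.* Define $f_i(p)=\sup\{s\in\mathbb R\mid i\in\ell(p+s)\}$. We have $i\in\ell(p)$ when $p_i\le0$, and $i\notin\ell(p)$ when $p_i>1$. Therefore $0\le p_i+f_i(p)\le1$.

If $\|p-q\|_\infty\le\eta$, then $q+s-\eta\le p+s$ for all $s$, so $f_i(q)\ge f_i(p)-\eta$. Thus $p\mapsto p+f(p)$ is a continuous map $O\to O$. By Brouwer's theorem it has a fixed point $\tau$. Every $f_i(\tau)$ is then zero, and the claim follows because $\ell$ reverses order. ∎

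**Proposition 2.** *Let $K=2^d$ and $m\ge1$. Suppose that a flattening functor $\Phi$ has ratio at most $\rho<\infty$ at $K^m$. Then there is a chain $0=\tau_0\le\tau_1\le\dots\le\tau_{m+1}=1$ in $O$ such that the masses $w_j=\mu[\tau_j,\tau_{j+1}]$ satisfy*
$$6^d\rho\,w_j\ge1\quad(0\le j\le m),\qquad 6^d\rho\,w_j\ge K^{j-h}\lambda(\tau_h)\quad(1\le h\le j\le m).\tag{2}$$

*Proof.* First we build a family of hierarchies. Let $X$ be the $\mathbb F_2$-vector space with basis $[m]\times[d]$, so $|X|=K^m$. For $A\subseteq[m]\times[d]$, let $\Pi_A$ be the partition into cosets of the span of $A$. It has $K^m2^{-|A|}$ blocks, and different sets $A$ give partitions with no common block. Put $A_j=[j]\times[d]$, with $A_0=\varnothing$.

Given $0\le j\le m$ and $p_1,\dots,p_j\in\mathbb R^d$, define
$$\sigma(a)=\begin{cases}A_{h-1}\cup(\{h\}\times I_{p_h}(a))&\text{if $h$ is the first index with }a\not\ge p_h,\\ A_j&\text{if there is no such index.}\end{cases}$$
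The map $\sigma$ preserves order, so $F_{p_1,\dots,p_j}(a)=\Pi_{\sigma(a)}$ is a hierarchy. For $p\le p'$ we have
$$F_{p_1,\dots,p_{j-1}}\le F_{p_1,\dots,p_{j-1},p'}\le F_{p_1,\dots,p_{j-1},p}.\tag{3}$$

Let $F$ be any of these hierarchies. Since $\rho$ is finite, $\Phi F$ shares a block with some $F(a)$. The translations of $X$ are automorphisms of $F$, so they permute the blocks of $\Phi F$. Therefore $\Phi F=F(a)$.

Next we choose the pivots. Fix $\epsilon>0$. Suppose that $p_1,\dots,p_{j-1}$ have been chosen with $\Phi F_{p_1,\dots,p_{j-1}}=\Pi_{A_{j-1}}$, which holds for $j=1$. By (3) and the previous paragraph, for every $p$ we have
$$\Phi F_{p_1,\dots,p_{j-1},p}=\Pi_{A_{j-1}\cup(\{j\}\times\ell(p))},$$
where $\ell$ satisfies the hypotheses of Lemma 1. Let $\tau_j$ be a pivot and set $p_j=\tau_j-\epsilon$. Then $\Phi F_{p_1,\dots,p_j}=\Pi_{A_j}$, and the induction continues up to $j=m$.

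Define $G_j=F_{p_1,\dots,p_j,\tau_{j+1}+\epsilon}$ for $0\le j<m$, and $G_m=F_{p_1,\dots,p_m}$. The pivot property gives $\Phi G_j=\Pi_{A_j}$. The lifespan in $G_j$ of each block of $\Pi_{A_j}$ lies in $[\tau_j-\epsilon,\tau_{j+1}+\epsilon]$. Writing $w_j^\epsilon$ for the mass of this box, we obtain
$$\mathrm{opt}(G_j)\le\rho K^{m-j}w_j^\epsilon.$$

Each $\Pi_A$ is a competing partition, so
$$\mu\{a\mid G_j(a)=\Pi_A\}\le2^{|A|}K^{-j}\rho\,w_j^\epsilon.$$
Say that $A$ has stage $h$ if $A_{h-1}\subseteq A\subseteq A_h$. The sum of $2^{|A|}$ over the sets of stage $h$ is $3^dK^{h-1}$. The hyperparameters at which $G_j$ uses a set of stage at most $h$ therefore have mass at most $3^dK^{h-j}\rho\,w_j^\epsilon$. For $h=\min(j+1,m)$ they make up all of $O$. For $h\le j$ they include every $a\not\ge p_h$. Hence
$$6^d\rho\,w_j^\epsilon\ge1,\qquad 6^d\rho\,w_j^\epsilon\ge K^{j-h}\lambda(\tau_h-\epsilon).$$

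Finally, the pivots may depend on $\epsilon$, so we let $\epsilon\to0$ along a sequence on which they all converge. By semicontinuity their limits satisfy (2). Each box $[\tau_j,\tau_{j+1}]$ has positive mass, so $\tau_j\le\tau_{j+1}$. ∎

### 2.3 Flattening with Regular Priors

In this section $\mu$ has uniform marginals. Any prior with continuous, strictly increasing marginal distribution functions takes this form after an order isomorphism.

Define the **joint lower tail** $\delta(t)=\mu[0,t]$, the probability that all $d$ hyperparameters are at most $t$. The function $t\delta(t)$ is continuous, and it is strictly increasing wherever it is positive. So for each real $x\ge1$ there is a unique $t_x\in(0,1]$ with
$$t_x\,\delta(t_x)=1/x.$$

**Definition 4.** The prior $\mu$ is **regular** if there is some $c\in(0,1)$ with $\mu[t_{3x/2},t_x]\ge c\,\delta(t_x)$ for all $x\ge1$.

Intuitively, a fixed share of the mass of each cube $[0,t]$ lies near its top corner.

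**Proposition 3.** *Every prior with uniform marginals satisfies $\rho_\mu(n)\ge24^{-d}\,nt_n$. If the prior is regular and $\gamma_k=t_k$, then $Fix_\gamma$ has ratio at most $5dc^{-2}\,nt_n$ at every $n$. In that case $\rho_\mu(n)=\Theta(nt_n)$.*

*Proof.* The lower bound is trivial for $n<K$. Otherwise, apply Proposition 2 with $m=\lfloor\log_Kn\rfloor$ to a functor with finite ratio $\rho$ at $n$. Let $t$ be the largest coordinate of $\tau_1$. Then $w_0\le\delta(t)$ and $\lambda(\tau_1)\ge t$. Since $w_m\le1$, the inequalities (2) give
$$6^d\rho\,\delta(t)\ge1,\qquad 6^d\rho\ge K^{m-1}t\ge4^{-d}nt.$$
If $t\le t_n$, the first gives $6^d\rho\ge1/\delta(t_n)=nt_n$. If $t\ge t_n$, the second gives $24^d\rho\ge nt_n$.

For the upper bound, put $u(x)=xt_x=1/\delta(t_x)$, which is nondecreasing. The boxes $[0,t_{3x/2}]$ and $[t_{3x/2},t_x]$ lie in $[0,t_x]$ and meet in a null set. Regularity therefore gives $u(x)\le(1-c)\,u(3x/2)$.

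Fix an integer $s\ge0$. The integers $l$ in $((2/3)^{s+1}n,(2/3)^sn]$ satisfy $u(l)\le(1-c)^su(n)$, and their reciprocals sum to at most $3/2$. Summing over $s$ gives
$$\sum_{l=1}^nt_l=\sum_{l=1}^n\frac{u(l)}l\le\frac3{2c}\,u(n).$$

Now let $|X|\le n$ and $k=k(F)$. By (1), the value of $Fix_\gamma F$ is at least $ck\,\delta(t_k)/2=c/(2t_k)$. Since $\lambda(t_l)\le d\,t_l$, the ratio on $F$ is at most
$$\frac{2t_k}c\Big(k+d\sum_{l=1}^nt_l\Big)\le\frac2c\Big(1+\frac{3d}{2c}\Big)u(n)\le\frac{5d}{c^2}\,nt_n.\qquad∎$$

**Proposition 4.** *For the uniform prior on $[0,1]^d$,*
$$\rho_\mu(n)=\Theta\big(n^{d/(d+1)}\big),$$
*and the schedule $\gamma_k=k^{-1/(d+1)}$ attains this order. For a Gaussian prior on $\mathbb R^2$ with correlation $r\in(-1,1)$,*
$$\rho_\mu(n)=\Theta\big(n^{2/(3+r)}(\log n)^{r/(3+r)}\big).$$

*Proof.* For the uniform prior, $\delta(t)=t^d$ and $t_x=x^{-1/(d+1)}$. Regularity holds with $c=(1-(2/3)^{1/(d+1)})^d$.

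For the Gaussian we use a standard tail computation (compare [7, 8]). Standardize the marginals, let $t$ be the probability that one coordinate is at most $-z$, and let $z\to\infty$. The density at $(-z-y_1/z,\,-z-y_2/z)$ is a constant times
$$\exp\Big(-\frac{z^2+y_1+y_2}{1+r}-\frac{q(y)}{z^2}\Big),$$
where $q$ is a positive definite quadratic form. Dominated convergence gives $\delta(t)\sim Cz^{-2}e^{-z^2/(1+r)}$. It also shows that, conditioned on $y\ge0$, the vector $y$ converges in distribution to a pair of independent exponentials of mean $1+r$.

Since $t\sim C'z^{-1}e^{-z^2/2}$, the value $z_x$ corresponding to $t_x$ satisfies
$$x\sim C''z_x^3\exp\Big(\frac{(3+r)\,z_x^2}{2(1+r)}\Big).\tag{4}$$
Comparing (4) at $x$ and at $3x/2$ gives $z_x(z_{3x/2}-z_x)\to\frac{1+r}{3+r}\log\frac32$. Therefore
$$\frac{\mu[t_{3x/2},t_x]}{\delta(t_x)}\longrightarrow\big(1-(2/3)^{1/(3+r)}\big)^2>0.$$
This quotient is continuous and positive for $x\ge1$, so the prior is regular. By (4), $z_n^2=\Theta(\log n)$ and
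$$nt_n=1/\delta(t_n)=\Theta\big(z_n^2\,(n/z_n^3)^{2/(3+r)}\big)=\Theta\big(n^{2/(3+r)}(\log n)^{r/(3+r)}\big).\qquad∎$$

Every exponent in $(1/2,1)$ therefore occurs with two hyperparameters.

Multiplying $\mu$ by a density bounded above and away from zero changes all values, and hence the price, by a bounded factor. The Rand likelihood of [12] takes finitely many values. They are all positive when the observed partition is neither a single block nor all singletons. So both orders in Proposition 4 are preserved by any fixed finite sequence of Bayesian updates on such observations.

### 2.4 Flattening with Arbitrary Priors

We now drop all assumptions on $\mu$. Fixed point flattening remains competitive with every functor, in the following weaker sense.

**Proposition 5.** *Let $n\ge2$. If some flattening functor has ratio at most $\rho<\infty$ at $n^{2d}$, then some $Fix_\gamma$ has ratio at most $26\cdot6^d\rho$ at $n$.*

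*Proof.* Put $e(k)=\lfloor\log_{3/2}k\rfloor$ and $m=e(n)$. Then $K^m\le n^{2d}$, so Proposition 2 supplies a chain. Define
$$\gamma_k=\tau_{\max(0,\;m+1-e(k))}.\tag{5}$$
Given $F$ on at most $n$ points, let $k=k(F)$ and $j=m-e(k)$. We have $\gamma_k=\tau_{j+1}$, and $\gamma_{k^+}\le\tau_j$ because $e(k^+)\ge e(k)+1$. By (1), the value of $Fix_\gamma F$ is at least $kw_j/2$.

Put $B=6^d\rho\,w_j$, which is at least $1$. If $k<l\le n$ and $s=e(l)-e(k)$, then $0\le s\le j$ and $\gamma_l=\tau_{j+1-s}$. Hence $\lambda(\gamma_l)\le2^{1-s}B$, by (2) when $s\ge1$ and trivially when $s=0$. At most $(3/2)^{s+1}k$ values of $l$ give any one $s$, so (1) yields
$$\mathrm{opt}(F)\le k+3kB\sum_{s\ge0}(3/4)^s\le13kB.$$
Dividing by $kw_j/2$ proves the claim. ∎

**Proposition 6.** *For every prior $\mu$ on $O$:*

1. *The price $\rho_\mu(n)$ is finite for all $n$ if and only if, for every $m$, independent samples from $\mu$ satisfy $a^0\le a^1\le\dots\le a^m$ with positive probability.*
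2. *The price is bounded in $n$ if and only if $\mu$ has an atom $\tau$ such that $a\ge\tau$ almost surely.*
3. *Fix $n\ge4^d$. Some flattening functor with finite ratio at $n$ respects all morphisms of $\mathbf{Part}^{\overline O}$ if and only if $\mu$ has an atom.*

*Proof.* (1) If the price is finite for all $n$, Proposition 2 gives $m+1$ consecutive boxes of positive mass. The samples fall into these boxes in order with positive probability.

Conversely, let $Q\subseteq[0,1]$ be the countable set consisting of the rationals and the atoms of the marginals. Almost surely, two samples agree in a coordinate only at an atom of that marginal. So on the chain event there are almost surely points $\tau_1,\dots,\tau_m\in Q^d$ with $a^{j-1}\le\tau_j\le a^j$. By countability, one fixed choice of these points works with positive probability. With $\tau_0=0$ and $\tau_{m+1}=1$, all of its masses $w_j$ are positive. For $m=e(n)$, the schedule (5) then has ratio at most $2n/\min_jw_j$ at $n$.

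(2) Given such an atom, the inequalities (1) show that the constant schedule $\gamma_k=\tau$ has ratio at most $2/\mu\{\tau\}$.

Conversely, suppose that $\rho_\mu(n)<\rho$ for all $n$. For each $m$, Proposition 2 gives a point $\tau_1$ with $\mu[0,\tau_1]\ge1/(6^d\rho)$ and $\lambda(\tau_1)\le6^d\rho K^{1-m}$. Let $\tau$ be a subsequential limit of these points as $m\to\infty$. Then $\mu[0,\tau]>0$ and $\lambda(\tau)=0$, so $\mu\{\tau\}>0$.

(3) Evaluation at an atom $\tau$ respects all morphisms and has ratio at most $n/\mu\{\tau\}$.

Conversely, suppose that $\Phi$ respects all morphisms and has ratio $\rho<\infty$ at $n$. Consider the hierarchies $F_p$ on $V=\mathbb F_2^d$ from the proof of Proposition 2 with $m=1$. Their pivot $\tau$ does not depend on $\epsilon$. For all $\epsilon>0$, the partition $\Phi F_{\tau-\epsilon}$ has one block and $\Phi F_{\tau+\epsilon}$ consists of singletons.

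Let $G(a)$ be the product partition $F_{\tau-\epsilon}(a)\times F_{\tau+\epsilon}(a)$ of $V\times V$. Each inclusion $x\mapsto(x,y)$ is a morphism $F_{\tau-\epsilon}\to G$, and the second projection is a morphism $G\to F_{\tau+\epsilon}$. So the blocks of $\Phi G$ are the sets $V\times\{y\}$, whose total value is at most $2^d\mu[\tau-\epsilon,\tau+\epsilon]$. Since $G$ takes at most $4^d$ values, $\mathrm{opt}(G)\ge4^{-d}$. Letting $\epsilon\to0$ gives $\mu\{\tau\}\ge8^{-d}/\rho$. ∎

For example, if $\mu$ is uniform on the segment $a_1+a_2=1$, then Proposition 2 gives $\rho_\mu(4)=\infty$. This prior has uniform marginals, so the upper bound in Proposition 3 needs some hypothesis beyond that. Part 3 shows that the restriction to bijections in [12] is necessary here for every atomless prior.

### 2.5 Flattening with Cluster Sizes

The excess of mass criterion behind HDBSCAN also weights clusters by their sizes [4, 9]. In the absence of pruning, the corresponding objective is
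$$\mathrm{val}'_F(P)=\sum_{S\in P}|S|\,\mu(\mathrm{life}_F(S)).$$
Its optimum is at most $|X|$. This objective does not reward a partition for having many blocks, but its price has the same order.

**Proposition 7.** *For the uniform prior on $[0,1]^d$, the price of functoriality for $\mathrm{val}'$ is $\Theta(n^{d/(d+1)})$.*

*Proof.* Put $m=\lceil n^{1/(d+1)}\rceil$. For the upper bound, use the schedule $\gamma_k=(1+k/m)^{-1/d}$, and let $|X|\le n$ and $k=k(F)$.

If $k\le m$, the box $[\gamma_{k+1},\gamma_k]$ has side at least $1/(9dm)$ by the mean value theorem. By Proposition 1, $F$ is constant on this box, so the output has value at least $|X|(9dm)^{-d}$. If $k>m$, then $\gamma_{k^+}\le(4/5)^{1/d}\gamma_k$. With $c=(1-(4/5)^{1/d})^d$, the inequalities (1) show that the output has value at least $\frac k2\cdot\frac{cm}{m+k}\ge\frac{cm}4$. The ratio is therefore at most
$$\max\big((9dm)^d,\ 4n/(cm)\big)=O(n^{d/(d+1)}).$$

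For the lower bound, take $n$ large enough that $m\ge2$ and $dm\le n/2$. Let $\Phi$ have ratio $\rho$ at $n$. We may assume that $\rho\le n/(4^{d+1}dm)$, since otherwise we are done.

Let $X=Z\sqcup([m]\times[d])$ have $n$ points, and again put $A_j=[j]\times[d]$. Let $\Sigma(A)$ be the partition consisting of the block $Z\cup A$ and singletons. A hierarchy that takes at most $4^d$ values, all of this form, has optimum at least $n/(2\cdot4^d)$. Its image under $\Phi$ thus has value at least $n/(2\cdot4^d\rho)$. Blocks disjoint from $Z$ contribute at most $dm$, which is at most half of this bound. So the image contains a block $Z\cup A$ whose lifespan has mass at least $1/(4^{d+1}\rho)$.

For $j\in[m]$, apply this observation to
$$E_{j,p}(a)=\Sigma\big(A_{j-1}\cup(\{j\}\times I_p(a))\big).$$
The block of $\Phi E_{j,p}$ containing $Z$ is $Z\cup A_{j-1}\cup(\{j\}\times\ell(p))$, where $\ell$ satisfies the hypotheses of Lemma 1. Let $\tau_j$ be a pivot. For $j<m$ and $\epsilon>0$, define
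$$G_j(a)=\Sigma\big(A_{j-1}\cup(\{j\}\times I_{\tau_j-\epsilon}(a))\cup(\{j+1\}\times I_{\tau_{j+1}+\epsilon}(a))\big).$$
Then $E_{j,\tau_j-\epsilon}\le G_j\le E_{j+1,\tau_{j+1}+\epsilon}$. The images of both outer hierarchies contain the block $Z\cup A_j$, so $\Phi G_j$ contains it too. Its lifespan in $G_j$ lies in $[\tau_j-\epsilon,\tau_{j+1}+\epsilon]$. Letting $\epsilon\to0$ gives
$$\mu[\tau_j,\tau_{j+1}]\ge1/(4^{d+1}\rho)\qquad(1\le j<m).$$

In particular the pivots form a chain, so in each coordinate the side lengths of these boxes sum to at most $1$. The inequality of arithmetic and geometric means gives $\sum_{j=1}^{m-1}\mu[\tau_j,\tau_{j+1}]^{1/d}\le1$. Therefore $\rho\ge(m-1)^d/4^{d+1}=\Omega(n^{d/(d+1)})$. ∎

## 3 Discussion and Next Steps

The integer program of [12] can combine clusters from many hyperparameters. For regular priors, this freedom improves the worst-case ratio of a functor by at most a constant factor: it is enough to select one hyperparameter on one curve. This gives a reason beyond computational cost for working along curves, as in [11].

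Two questions remain open. For irregular priors, Proposition 5 compares ratios at $n$ and at $n^{2d}$, and we do not know whether fixed point flattening is always optimal up to a constant at the same $n$. Also, our lower bounds for $d\ge2$ concern functors defined on all hierarchies. The example in Section 2 shows that single linkage already attains the worst order for $d=1$, but a functor designed only for robust single linkage might do better.
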